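\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

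\title{Minimax risk under a multi-index constraint:\\ which losses pay for an unknown orientation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with a multi-index function $F(x)=f(\Theta x)$ and a H\"older link, not knowing $\Theta$ costs a logarithmic factor at a point. We ask which other losses pay this price. For every probability measure $\mu$ on a ball and every $r\ge1$ we determine the minimax risk in $L_r(\mu)$, up to constants independent of $\mu$. The whole logarithm is paid exactly when $\mu$ charges an affine subspace of a critical dimension. Nothing is paid exactly when a logarithmic non-concentration condition holds, and all intermediate powers of $\ln n$ occur. We then require one estimator to be accurate on all sets of volume $n^{-b}$. If $b>1/(4\gamma+2)$, where $\gamma$ is the effective smoothness, the sample size is in effect divided by $\ln n$. Below this threshold an isotropic link pays nothing, whereas for an anisotropic link and Gaussian noise the sample size is divided by $\ln\ln n$.
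\end{abstract}

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

The accuracy attainable for a regression function can depend on where it is measured. Suppose that we observe independent pairs $(X_i,Y_i)\in\RR^d\times\RR$ with
\begin{equation}\label{eq:model}
 Y_i=F(X_i)+\eps_i,\qquad i=1,\ldots,n.
\end{equation}
For a probability measure $\mu$ on the closed unit ball $\BB$ and $1\le r<\infty$, the risk of an estimator $\tilde F$ is
\[
 \cR_\mu(\tilde F,F)=\Big(\EE_F\int|\tilde F-F|^r\,\dd\mu\Big)^{1/r}.
\]
This covers the pointwise risk, the usual integrated risk, and the risk along a curve or on a finite set.

Let $F(x)=f(\theta_1^\T x,\ldots,\theta_m^\T x)$, where $m\le d$, the vectors $\theta_k$ are orthonormal, and $f$ has H\"older smoothness $\beta_k$ in its $k$th argument. Put
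\[
 \gamma^{-1}=\sum_{k=1}^m\beta_k^{-1},\qquad \alpha=\frac{\gamma}{2\gamma+1}.
\]
If the $\theta_k$ are known, the minimax rate is the classical $n^{-\alpha}$ \citep{Stone80,KLP01}. If they are unknown, \citet{S26} proved that the risk at a point is at least of order $(n^{-1}\ln n)^\alpha$ whenever $m<d$ or the $\beta_k$ are not all equal. That paper attributes the logarithm to the pointwise loss acting together with the unknown orientation, and expects it to be absent for integrated losses.

Upper bounds are available at the two extremes. At a point, the logarithmic rate was attained for $m=1$, $d=2$ by \citet{LS14}. In white noise it was attained for $m=1$ by \citet{GL08}, whose selection rule also applies to rotated anisotropic kernels. For $m=1$ and the $L_2$ loss there is no logarithm \citep{GaiffasLecue07}, and \citet{GL09} outline the same conclusion for $L_r$ losses in white noise. In a bivariate density model, \citet{LR20} showed that the pointwise price is the logarithm of the number of admissible, well separated rotations. Losses between the pointwise and the integrated one were studied by \citet{CaiLow05} for adaptation to smoothness. We know of no such study for an unknown orientation.

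This paper asks how concentrated a loss must be to pay for the orientation, and gives two answers. First, for a known $\mu$, Theorem~\ref{th:main} determines the order of the minimax risk and Theorem~\ref{th:flats} translates it into geometry. For example, in the single-index model in $\RR^3$, the loss integrated along a segment pays the whole logarithm, while the loss along a circular arc pays nothing. Second, Theorem~\ref{th:unknown} treats one estimator that has to serve all sets of a given volume. Here the price jumps at a critical volume, and an iterated logarithm appears for anisotropic links only.

The statements are in Section~\ref{sec:results} and the proofs in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists what remains open.

%% =====================================================================
\section{Setting and results}\label{sec:results}
%% =====================================================================

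\paragraph{Smoothness classes.} We use the classes of \citet{S26}. For a smoothness index $\beta$, the symbol $\fl\beta$ denotes the largest integer strictly below $\beta$.

\begin{definition}
The class $\HH_m(\bbeta,L)$ consists of all $f:\RR^m\to\RR$ with the following properties for each $k\le m$. The partial derivatives $D_k^lf$, $0\le l\le\fl{\beta_k}$, are continuous and bounded by $L$. The last of them is H\"older continuous in the $k$th variable, with exponent $\beta_k-\fl{\beta_k}$ and constant $L$.
\end{definition}

A \emph{frame} is an orthogonal $d\times d$ matrix $\Theta$, $d\ge2$, with rows $\theta_1,\ldots,\theta_d$. We write
\[
 \FF_\Theta=\big\{x\mapsto f(\theta_1^\T x,\ldots,\theta_m^\T x):\ f\in\HH_m(\bbeta,L)\big\},\qquad \FF=\bigcup_\Theta\FF_\Theta .
\]
The link is \emph{isotropic} if $\beta_1=\cdots=\beta_m$, which includes $m=1$, and \emph{anisotropic} otherwise. For a nonempty set $\cO$ of admissible frames, the minimax risk is
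\[
 \cR_n(\mu,\cO)=\inf_{\tilde F}\ \sup_{\Theta\in\cO}\ \sup_{F\in\FF_\Theta}\cR_\mu(\tilde F,F).
\]
We omit $\cO$ from the notation when all frames are admissible.

\paragraph{Assumptions.} The $X_i$ have density $g$. The $\eps_i$ have density $p$ and are independent of the $X_i$. Both densities are known, and so are $\bbeta$ and $L$.

\begin{assumption}\label{ass:noise}
We have $p>0$, and for some $q_0,Q_0>0$,
\[
 \int\frac{p(y+u)\,p(y+u')}{p(y)}\,\dd y\le1+Q_0|uu'|\qquad\text{whenever } |u|,|u'|\le q_0 .
\]
\end{assumption}

\begin{assumption}\label{ass:design}
The density $g$ is bounded, has bounded support, and is bounded away from zero on $\{|x|\le2\}$.
\end{assumption}

The first assumption is that of \citet{S26}; no moment of the noise is required. Both are in force throughout. The letters $c,C$ and the symbol $\asymp$ refer to positive constants that may depend on $d,m,\bbeta,L,r,p,g$ and on fixed exponents such as $b$ below. They do not depend on $n$, $\mu$, $\cO$ or the volume $\delta$ below. All statements hold for $n\ge C$.

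\paragraph{Boxes and separated frames.} Set $s_k=1/\beta_k$ for $k\le m$ and $s_k=0$ for $k>m$. For a \emph{level} $\ell\in(0,n]$ let
\[
 a_\ell=(\ell/n)^\alpha,\qquad B_\Theta(\ell)=\big\{x:\ |\theta_k^\T x|\le a_\ell^{s_k},\ k=1,\ldots,d\big\}.
\]
A bump of height $a_\ell$ on this box carries Kullback--Leibler information at most of order $\ell$. The largest loss, in units of $n^{-\alpha}$, that parallel bumps can produce from a budget $\lambda$ is
\[
 M_\Theta(\lambda)=\sup\Big\{\big\|\max_j\ \ell_j^\alpha\,\one_{x_j+B_\Theta(\ell_j)}\big\|_{L_r(\mu)}:\ x_j\in\RR^d,\ \ell_j\ge1,\ \sum_j\ell_j\le\lambda\Big\}.
\]
We set $M_\Theta(\lambda)=0$ for $\lambda<1$. Always $M_\Theta(\lambda)\le\lambda^\alpha$. Two frames are compared through
\begin{equation}\label{eq:Delta}
 \Delta(\Theta,\Theta')=\max_{j,k}\ |\theta_j^\T\theta_k'|\,n^{\alpha|s_j-s_k|}.
\end{equation}
A set $S$ of frames is \emph{separated} if $\Delta(\Theta,\Theta')>2$ for all distinct $\Theta,\Theta'\in S$. Such sets satisfy $\ln|S|\le C\ln n$ (Lemma~\ref{lem:geo}).

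\begin{definition}
The \emph{price} of the orientation for the loss $L_r(\mu)$ is
\[
 \Pi_n(\mu,\cO)=1+\sup_{S\subset\cO\ \mathrm{separated}}\ \min_{\Theta\in S}M_\Theta(\ln|S|).
\]
\end{definition}

\paragraph{Results.}

\begin{theorem}[Arbitrary loss]\label{th:main}
For all $1\le m\le d$, $\bbeta\in(0,\infty)^m$ and $r\ge1$, every probability measure $\mu$ on $\BB$ and every $\cO$,
\[
 \cR_n(\mu,\cO)\asymp n^{-\alpha}\,\Pi_n(\mu,\cO).
\]
\end{theorem}

If $m=d$ and the link is isotropic, then $\Delta\le1$ and $\Pi_n=1$. Thus no loss pays, whatever the value of $\beta$. We exclude this case from the remaining statements and put
\[
 k_*=\begin{cases}d-m&\text{for an anisotropic link},\\ d-m-1&\text{for an isotropic link},\end{cases}
 \qquad \frac1q=(1-r\alpha)_+ .
\]
A \emph{flat} is an affine subspace of dimension $k_*$, and $E^\rho$ is the closed $\rho$-neighbourhood of $E$. Let
\[
 N(\rho)=\sup\big\|(\mu(A_j))_j\big\|_q,\qquad \Psi(\rho)=\big(\ln(1/\rho)\big)^\alpha N(\rho)^{1/r},\qquad 0<\rho<1.
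\]
The supremum runs over finite families of disjoint Borel sets $A_j\subset E_j^\rho$, where the $E_j$ are parallel flats. With $N_\infty(\rho)=\sup_E\mu(E^\rho)$ we have
\begin{equation}\label{eq:Ninf}
 N_\infty(\rho)\le N(\rho)\le N_\infty(\rho)^{\min(1,r\alpha)} .
\end{equation}

\begin{theorem}[Concentration near flats]\label{th:flats}
For every $\mu$,
\[
 c\,\Psi(1/n)\le\Pi_n(\mu)\le C\Big(1+\sup_{1/n\le\rho<1}\Psi(\rho)\Big).
\]
For an anisotropic link, also $\Pi_n(\mu)\le C(1+\Psi(n^{-\varsigma}))$ for any fixed $0<\varsigma<\alpha/\max_k\beta_k$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu$ be fixed and $n\to\infty$. Here constants may depend on $\mu$.
\begin{itemize}
\item[(a)] If $\mu(E)>0$ for some flat $E$, then $\cR_n(\mu)\asymp(n^{-1}\ln n)^\alpha$. Otherwise $\cR_n(\mu)=o((n^{-1}\ln n)^\alpha)$.
\item[(b)] $\cR_n(\mu)\asymp n^{-\alpha}$ if and only if $\Psi$ is bounded. This is so whenever $N_\infty(\rho)\le C(\ln(1/\rho))^{-\max(1,r\alpha)}$.
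\item[(c)] For every $\vartheta\in(0,\alpha)$ there is a $\mu$ with $\cR_n(\mu)\asymp n^{-\alpha}(\ln n)^\vartheta$.
\end{itemize}
\end{corollary}

Now suppose that $\mu$ is not known. Let $\nu$ be the uniform distribution on $\BB$. For $0<\delta\le1$ put
\[
 \cR_n^*(\delta)=\inf_{\tilde F}\ \sup_{\mu\le\nu/\delta}\ \sup_{F\in\FF}\cR_\mu(\tilde F,F).
\]
This amounts to averaging the $r$th power of the pointwise risk over the worst set of relative volume $\delta$.

\begin{theorem}[Unknown loss]\label{th:unknown}
Let $b_*=1/(4\gamma+2)$ and fix $b>0$.
\begin{itemize}
\item[(i)] If $b>b_*$ and $\delta\le n^{-b}$, then $\cR_n^*(\delta)\asymp(n^{-1}\ln n)^\alpha$.
\item[(ii)] If $b<b_*$, $\delta\ge n^{-b}$ and the link is isotropic, then $\cR^*_n(\delta)\asymp n^{-\alpha}$.
\item[(iii)] If $b<b_*$, $\delta\ge n^{-b}$ and the link is anisotropic, then
\[
 \cR_n^*(\delta)\le C\Big(\frac{\lambda_n(\delta)}{n}\Big)^\alpha,\qquad \lambda_n(\delta)=1+\frac{\ln(1/\delta)\,\ln\ln n}{\ln n}.
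\]
For Gaussian noise this is the exact order. In particular, $\cR_n^*(n^{-b})\asymp(n^{-1}\ln\ln n)^\alpha$ in that case.
\end{itemize}
\end{theorem}

\begin{remark}[Examples]
For a point mass, Corollary~\ref{cor}(a) shows that both lower bounds of \citet{S26} are attained, for all $m$, $d$ and $\bbeta$. For $\mu=\nu$, part (b) gives the rate $n^{-\alpha}$ for all $r<\infty$. For $m=1$ and $d=3$ the flats are lines, which gives the example in the introduction.

Let $m=d$, let the link be anisotropic, and let $\mu$ be uniform on $J$ points more than $2n^{-\varsigma}$ apart. For $r=2$, Theorems~\ref{th:main} and~\ref{th:flats} give
\[
 \cR_n(\mu)\asymp\Big(\frac1n+\frac{\ln n}{nJ}\Big)^\alpha .
\]
The price is shared among the points, and $\ln n$ points suffice to remove it.
\end{remark}

\begin{remark}
If $b<2b_*$, a box of level at most $C\ln n$ has polynomially small mass under every $\mu\le n^b\nu$. Each such measure therefore has $\Pi_n(\mu)\le C$. In this range the whole price in Theorem~\ref{th:unknown} comes from not knowing $\mu$.
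\end{remark}

\begin{remark}[Mechanism]
A perturbation carrying information $c\lambda$ cannot be detected if its frame is hidden among $e^\lambda$ separated candidates. It may be spread over several boxes, but they must share one frame. Theorem~\ref{th:main} says that this is the only obstruction.

In Theorem~\ref{th:unknown} the positions of the boxes are hidden as well. A frame has about $n^{2b_*}$ disjoint boxes, and fewer than the square root of this number can be raised unnoticed. This is the familiar threshold for sparse mixtures \citep{Ingster97,DJ04}. If more are raised, the frame is revealed up to a power of $\ln n$ in $\Delta$. For an anisotropic link this cannot be improved, because the class allows small fluctuations aligned with neighbouring frames, and these mask the raised boxes. For an isotropic link, separated frames have different index spaces and no such fluctuations are allowed.
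\end{remark}

%% =====================================================================
\section{Proofs}\label{sec:proofs}
%% =====================================================================

\subsection{Geometry of the boxes}

Let $D_{\Theta,\ell}=\Theta^\T\operatorname{diag}(a_\ell^{s_1},\ldots,a_\ell^{s_d})$, so that $B_\Theta(\ell)=D_{\Theta,\ell}[-1,1]^d$. Put $v_\ell=|\det D_{\Theta,\ell}|=a_\ell^{1/\gamma}$. Then
\begin{equation}\label{eq:balance}
 n\,a_\ell^2\,v_\ell=\ell .
\end{equation}
Let $\Delta_\ell(\Theta,\Theta')$ be the largest modulus of an entry of $D_{\Theta,\ell}^{-1}D_{\Theta',\ell}$ or of its inverse. It equals \eqref{eq:Delta} with $n/\ell$ in place of $n$. Since $\alpha s_k<1$, we have $\Delta\le n$, and
\[
 \Delta/\ell\le\Delta_\ell\le\Delta\quad(\ell\ge1),\qquad \Delta\le\Delta_\ell\quad(\ell\le1).
\]
Multiplying matrices gives $\Delta(\Theta,\Theta'')\le d\,\Delta(\Theta,\Theta')\Delta(\Theta',\Theta'')$ and $B_{\Theta'}(\ell)\subset d\Delta_\ell B_\Theta(\ell)$.

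\begin{lemma}\label{lem:geo}
Let $R\ge1$.
\begin{itemize}
\item[(i)] Translates of $RB_\Theta(\ell)$ and $RB_{\Theta'}(\ell)$ intersect in volume at most $(2R)^dv_\ell/\Delta_\ell(\Theta,\Theta')$.
\item[(ii)] A separated set contains at most $(2dR^2+1)^{d^2}$ frames $\Theta$ with $\Delta(\Theta_0,\Theta)\le R$, for any $\Theta_0$. In particular it has at most $n^C$ elements.
\item[(iii)] Let $s_i\ne s_j$ and $J\le n^{\alpha|s_i-s_j|}/4$. Rotating rows $i$ and $j$ of any frame yields a separated set of $J$ frames on which $\Delta\le4J$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In the coordinates of one of the two boxes, the intersection lies in a cube of side $2R$. On it, a linear form with a coefficient of modulus $\Delta_\ell$ takes values in an interval of length $2R$.

(ii) The matrices $A_\Theta=D_{\Theta_0,1}^{-1}D_{\Theta,1}$ and their inverses have entries bounded by $R$. Suppose that the entries of $A_\Theta-A_{\Theta'}$ are bounded by $1/(dR)$. Then those of $D_{\Theta,1}^{-1}D_{\Theta',1}=I+A_\Theta^{-1}(A_{\Theta'}-A_\Theta)$ are bounded by $2$. The same holds with the frames exchanged, so $\Delta(\Theta,\Theta')\le2$. Now apply the pigeonhole principle.

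(iii) Use $J$ consecutive multiples of the angle $4n^{-\alpha|s_i-s_j|}$, and $2u/\pi\le\sin u\le u$ on $[0,1]$.
\end{proof}

\subsection{A general lower bound}

Let $Z_G$ be the likelihood ratio of $\PP_{\Phi+G}$ with respect to $\PP_\Phi$. As in \citet{S26}, Assumption~\ref{ass:noise} gives
\begin{equation}\label{eq:ZZ}
 \EE_\Phi Z_GZ_{G'}\le\exp\Big\{nQ_0\int|GG'|g\Big\}\qquad\text{if }|G|,|G'|\le q_0 .
\end{equation}

\begin{lemma}\label{lem:mix}
For each $R\ge1$ there are $\eta,c>0$ with the following property. Let $S$ be separated and $1\le\lambda\le2\ln|S|$. For each $\Theta\in S$ let $G_\Theta$ satisfy, on the support of $g$,
\[
 |G_\Theta|\le\eta\max_j a_{\ell_j}\one_{x_j+RB_\Theta(\ell_j)},\qquad \ell_j\ge1,\quad\sum_j\ell_j\le2\lambda,
\]
where $x_j,\ell_j$ may depend on $\Theta$. Then, for every function $\Phi$ and every event $\cA$,
\[
 \PP_\Phi(\cA)+\frac1{|S|}\sum_{\Theta\in S}\PP_{\Phi+G_\Theta}(\cA^c)\ge c .
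\]
\end{lemma}

\begin{proof}
By \eqref{eq:balance}, $n\int G_\Theta^2g\le C\eta^2\lambda$. Each $G_\Theta$ involves at most $2\lambda$ boxes, all of level at most $2\lambda$. So Lemma~\ref{lem:geo}(i) gives
\[
 n\int|G_\Theta G_{\Theta'}|g\le C\eta^2\lambda^2\,\frac{n a_{2\lambda}^2v_{2\lambda}}{\Delta_{2\lambda}(\Theta,\Theta')}\le \frac{C\eta^2\lambda^4}{\Delta(\Theta,\Theta')}.
\]
By Lemma~\ref{lem:geo}(ii), the proportion of pairs with $\Delta\le\lambda^4$ is at most $C\lambda^Ce^{-\lambda/2}$. For these pairs we use the first bound and the Cauchy--Schwarz inequality. By \eqref{eq:ZZ}, the average $\bar Z$ of the $Z_{G_\Theta}$ satisfies
\[
 \EE_\Phi\bar Z^2\le e^{C\eta^2}+C\lambda^Ce^{-\lambda/2+C\eta^2\lambda}\le C
\]
for small $\eta$. The mixture therefore gives $\cA$ probability at most $(C\,\PP_\Phi(\cA))^{1/2}$, and the claim follows.
\end{proof}

\subsection{Common constructions}

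\paragraph{Lattices of bumps.} Let $W:\RR^m\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^m$, and supported in $(-2,2)^m$. For a frame $\Theta$ and a level $\ell$ set
\[
 W_{\Theta,j}(x)=W\Big(\big(a_\ell^{-s_k}\theta_k^\T x-2j_k\big)_{k\le m}\Big),
\]
where $j$ runs over one coset of $2\mathbb Z^m$ in $\mathbb Z^m$. These bumps have disjoint supports. We keep the at most $C/v_\ell$ of them that meet the support of $g$. The \emph{core} $Q_{\Theta,j}$ is the set where the argument of $W$ lies in $[-1,1]^m$. Given a probability measure on $\BB$, the coset can be chosen so that the cores have total mass at least $2^{-m}$.

Consider a function of $\theta_1^\T x,\ldots,\theta_m^\T x$, written in the variables $a_\ell^{-s_k}\theta_k^\T x$. If its derivatives of order at most $\bar\beta+1$, where $\bar\beta=\max_k\beta_k$, are bounded by $ca_\ell$, then it belongs to $\FF_\Theta$. This follows by rescaling. In particular $\eta a_\ell\sum_j\omega_jW_{\Theta,j}\in\FF_\Theta$ for $0\le\omega_j\le1$ and small $\eta$.

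\paragraph{Bumps of several heights.} Let $J_\ell=\prod_{k\le m}[-a_\ell^{s_k},a_\ell^{s_k}]\subset\RR^m$.

\begin{lemma}\label{lem:nested}
Given finitely many $z_j\in\RR^m$ and $\ell_j\in\{1,2,4,\ldots\}\cap[1,n]$, there is $f\in\HH_m(\bbeta,C)$ with
\[
 \max_j a_{\ell_j}\one_{z_j+J_{\ell_j}}\le f\le C\max_j a_{\ell_j}\one_{z_j+CJ_{\ell_j}} .
\]
\end{lemma}

\begin{proof}
Going down the dyadic levels, and starting from the empty set, define
\[
 A_\ell=(A_{2\ell}+2J_{2\ell})\cup\bigcup_{j:\,\ell_j=\ell}(z_j+J_\ell).
\]
Let $\chi_\ell$ be the convolution of $\one_{A_\ell+J_\ell}$ with a fixed smooth probability density rescaled to $J_\ell$. Then $\chi_\ell=1$ on $A_\ell$, $\chi_\ell=0$ outside $A_\ell+2J_\ell$, and $|D_k^l\chi_\ell|\le Ca_\ell^{-ls_k}$. Put $f=\sum_\ell a_\ell\chi_\ell$. Both inequalities hold because $a_\ell$ and the sides of $J_\ell$ grow geometrically.

Since $A_\ell+2J_\ell\subset A_{\ell/2}$, at each point at most one $\chi_\ell$ has a nonzero derivative of positive order. Hence $|D_k^lf|\le C$ for all integers $l\le\beta_k$. This settles the case of integer $\beta_k$. Otherwise let $l=\fl{\beta_k}$. An increment of $D_k^lf$ with step $u$ in the $k$th variable is at most
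\[
 C\sum_\ell a_\ell^{1-ls_k}\min\big(1,|u|a_\ell^{-s_k}\big)\le C|u|^{\beta_k-l}.\qedhere
\]
\end{proof}

\paragraph{Kernel estimators.} We first make the responses bounded. Let $\phi(u)=\EE\arctan(u+\eps_1)$. This function is smooth, has bounded derivatives, and $\phi'\ge c$ on $[-L,L]$. If $F\in\FF$, the variables $\arctan Y_i$ have regression function $U=\phi\circ F$. By the chain rule, $U$ has the same frame as $F$ and a link in $\HH_m(\bbeta,C)$. For a kernel $K$ supported in $\{|x|\le1/2\}$ and for $|x|\le3/2$,
\begin{equation}\label{eq:lin}
 \hat U_K(x)=\frac1n\sum_{i=1}^n\frac{K(x-X_i)}{g(X_i)}\arctan Y_i
\end{equation}
is an unbiased estimator of $K*U(x)$.

Fix a Lipschitz kernel $\cK$ supported in $\{|z|\le1/4\}$ that reproduces polynomials of degree $\sum_k\fl{\beta_k}$. Put $K_{\Theta,\ell}=v_\ell^{-1}\cK(D_{\Theta,\ell}^{-1}\,\cdot)$. If $F\in\FF_{\Theta_0}$, then
\begin{equation}\label{eq:bias}
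 \|K_{\Theta,\ell}*U-U\|_\infty\le Ca_\ell\qquad\text{whenever }\Delta_\ell(\Theta,\Theta_0)\le2 .
\end{equation}
Indeed, the kernel is supported in $2dB_{\Theta_0}(\ell)$. On a translate of this box, let $I_k$ be Lagrange interpolation of degree $\fl{\beta_k}$ at equally spaced nodes in the $k$th coordinate of $\Theta_0$. The $I_k$ are bounded in the uniform norm, and $|U-I_kU|\le Ca_\ell$ by Taylor's formula. Telescoping shows that $U$ is within $Ca_\ell$ of the polynomial $I_1\cdots I_mU$, which the kernel reproduces. The same argument applies to any linear rescaling of $\cK$ supported in $2dB_{\Theta_0}(\ell)$.

\subsection{Proof of Theorem~\ref{th:main}}

Write $\Pi=\Pi_n(\mu,\cO)$.

\paragraph{Lower bound.} Fix $\Theta\in\cO$ and take the lattice of level $1$ whose cores have $\mu$-mass at least $2^{-m}$. Let $F=\eta a_1\sum_j\omega_jW_{\Theta,j}$, with independent fair $\omega_j\in\{0,1\}$. By \eqref{eq:ZZ}, two functions that differ in one $\omega_j$ have bounded $\chi^2$ divergence. The Bayes error at each point of a core is therefore at least $ca_1$, and $\cR_n(\mu,\cO)\ge cn^{-\alpha}$.

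Next let $S\subset\cO$ be separated with $\lambda=\ln|S|\ge1$. For each $\Theta\in S$ choose boxes that attain half of $M_\Theta(\lambda)$. Round their levels up to powers of two and apply Lemma~\ref{lem:nested} in the first $m$ coordinates of $\Theta$. A small multiple of the result is a function $G_\Theta\in\FF_\Theta$ with $\|G_\Theta\|_{L_r(\mu)}\ge cn^{-\alpha}M_\Theta(\lambda)$. It satisfies the condition of Lemma~\ref{lem:mix}, because $g$ has bounded support. Apply that lemma with $\Phi=0$ and
\[
 \cA=\Big\{\|\tilde F\|_{L_r(\mu)}\ge\tfrac12\min_{\Theta\in S}\|G_\Theta\|_{L_r(\mu)}\Big\}.
\]
This gives $\cR_n(\mu,\cO)\ge cn^{-\alpha}\min_{\Theta\in S}M_\Theta(\lambda)$, and hence the lower bound.

\paragraph{The estimator.} Let $\cN$ be a maximal separated subset of $\cO$. Every admissible frame has $\Delta\le2$ with some element of $\cN$. In the rest of this proof, $\ell$ runs over $\{1,2,4,\ldots\}\cap[1,n]$. An \emph{index} $\iota$ is a frame $\Theta\in\cN$ or a pair $(\Theta,\Theta')\in\cN^2$. Accordingly, $K_{\iota,\ell}$ is $K_{\Theta,\ell}$ or $K_{\Theta,\ell}*K_{\Theta',\ell}$.

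Let $\chi(u)=\min(1,(u-1)_+)$, and let $T$ be a constant chosen below. For a candidate function $G$ define
\[
 \Gamma_\iota(G)=\sum_\ell\ell^{r\alpha}\int\chi\Big(\frac{|\hat U_{K_{\iota,\ell}}-K_{\iota,\ell}*(\phi\circ G)|}{Ta_\ell}\Big)\dd\mu,\qquad\Gamma(G)=\max_\iota\Gamma_\iota(G).
\]
Fix a sequence that is dense in $\bigcup_{\Theta\in\cO}\FF_\Theta$ for uniform convergence on $\{|x|\le2\}$. Let $\hat F$ be its first element at which $\Gamma$ is within $1$ of its infimum. Since $\Gamma$ is continuous, $\Gamma(\hat F)\le\Gamma(F)+1$.

\paragraph{Step 1: comparison of two candidates.} We use the commuting smoothers of \citet{GL08}. Let $\Theta,\Theta'\in\cN$ have $\Delta\le2$ with the frames of $F$ and $\hat F$, respectively. Let $P,P'$ denote convolution with $K_{\Theta,\ell},K_{\Theta',\ell}$, and put $V=\phi\circ F-\phi\circ\hat F$. Then
\[
 V=(I-P)(I-P')V+(P+P'-PP')V .
\]
The first term is at most $Ca_\ell$ by \eqref{eq:bias}, because $P$ and $P'$ commute and are bounded in the uniform norm.

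Fix $x\in\BB$. Call $\ell$ \emph{bad} if $\chi$ takes the value $1$ at $x$ for one of the indices $\Theta,\Theta',(\Theta,\Theta')$ and one of the candidates $F,\hat F$. If $\ell$ is not bad, then $|V(x)|\le Ca_\ell$. Take the smallest such level; if there is none, use $|V|\le\pi$. In either case $|V(x)|\le Ca_1$, or $|V(x)|\le Ca_\ell$ for a bad level $\ell$. Integrating gives
\[
 \int|\hat F-F|^r\dd\mu\le Cn^{-r\alpha}\big(1+\Gamma(F)+\Gamma(\hat F)\big)\le Cn^{-r\alpha}\big(1+\Gamma(F)\big).
\]
It remains to prove that $\EE\,\Gamma(F)\le C\Pi^r$.

\paragraph{Step 2: joint deviations.} Fix an index $\iota$ and one of its frames $\Theta$. Put $\xi_\ell=\hat U_{K_{\iota,\ell}}-K_{\iota,\ell}*U$. For each $\ell$, tile $\RR^d$ by half-open translates of $B_\Theta(\ell)$. For a tile $Q$ of level $\ell_Q$ with $\mu(Q)>0$ set
\[
 u_Q=\ell_Q^{r\alpha}\mu(Q),\qquad\zeta_Q=\frac{\mu\{x\in Q:\ |\xi_{\ell_Q}(x)|>Ta_{\ell_Q}\}}{\mu(Q)} .
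\]
Then $\Gamma_\iota(F)\le\sum_Qu_Q\zeta_Q$. We claim that, for $T$ large, every family $\cA$ of tiles satisfies
\begin{equation}\label{eq:joint}
 \EE\prod_{Q\in\cA}\zeta_Q\le\exp\Big(-5\sum_{Q\in\cA}\ell_Q\Big).
\end{equation}

Fix points $x_Q\in Q\cap\BB$ and signs $\sigma_Q$. By \eqref{eq:balance}, the sum $\sum_Q\sigma_Q\ell_Q\,\xi_{\ell_Q}(x_Q)/a_{\ell_Q}$ is the centred version of $\sum_iH(X_i)\arctan(Y_i)/g(X_i)$, where
\[
 |H|\le\sum_\ell a_\ell H_\ell,\qquad H_\ell=v_\ell\sum_{Q\in\cA:\,\ell_Q=\ell}|K_{\iota,\ell}(x_Q-\cdot)| .
\]
The boxes $x_Q+B_\Theta(\ell)$ of one level have bounded overlap, and convolution with a second kernel changes bounds only by a constant. Hence $H_\ell\le C$, and $\int H_\ell$ is at most $Cv_\ell$ times the number of tiles of level $\ell$ in $\cA$. Since the $a_\ell$ grow geometrically, $|H|\le C$ and
\[
 H^2\le2\sum_\ell a_\ell H_\ell\sum_{\ell'\le\ell}a_{\ell'}H_{\ell'}\le C\sum_\ell a_\ell^2H_\ell,\qquad n\int H^2\le C\sum_{Q\in\cA}\ell_Q .
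\]
The exponential of the centred sum therefore has expectation at most $\exp(C_0\sum\ell_Q)$, with $C_0$ independent of $T$. By Markov's inequality and a union over the signs,
\[
 \PP\big(|\xi_{\ell_Q}(x_Q)|>Ta_{\ell_Q}\ \text{for all }Q\in\cA\big)\le2^{|\cA|}\exp\Big((C_0-T)\sum\ell_Q\Big).
\]
Take $T=C_0+6$ and integrate each $x_Q$ against $\mu(\cdot\,|\,Q)$. This proves \eqref{eq:joint}.

\paragraph{Step 3: union over the frames.} Number $\cN=\{\Theta_1,\Theta_2,\ldots\}$ backwards. When $i$ frames remain, give the number $i$ to one that minimizes $M_\Theta(\ln i)$. The remaining frames form a separated set, so $M_{\Theta_i}(\lambda)\le\Pi$ for $\lambda=\max(1,\ln i)$.

Let $\Theta_i$ be the frame of $\iota$ with the largest number, and use its tiles in Step 2. A point lies in only one tile of each level, and the levels are dyadic. Hence, with $\Lambda=C\Pi^r\ge1$,
\begin{equation}\label{eq:knap}
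 \sum_{Q\in\cA}\ell_Q\le\lambda\quad\Longrightarrow\quad\sum_{Q\in\cA}u_Q\le\Lambda .
\end{equation}
Put $t=\lambda/(2\Lambda)$ and split $\sum u_Q\zeta_Q$ into three parts.

\emph{Tiles with $\ell_Q>\lambda$.} By \eqref{eq:joint}, their expected contribution is at most $\sum_{\ell>\lambda}\ell^{r\alpha}e^{-5\ell}\le Ce^{-3\lambda}$.

\emph{Tiles with $\ell_Q\le\lambda$ and $tu_Q>\ell_Q$.} Their levels sum to at most $\lambda$. Otherwise some subfamily would have total level in $[\lambda/2,\lambda]$, and thus $\sum u_Q>\Lambda$, contrary to \eqref{eq:knap}. So they contribute at most $\Lambda$.

\emph{The remaining tiles.} Here $e^{tu_Q\zeta_Q}\le1+tu_Qe^{\ell_Q}\zeta_Q$. Let $\Sigma$ be their contribution. Expanding the product and using \eqref{eq:joint},
\[
 \EE e^{t\Sigma}\le\prod_Q\big(1+tu_Qe^{-4\ell_Q}\big)\le e^{C_1t},\qquad C_1=\sum_{j\ge0}2^{jr\alpha}e^{-4\cdot2^j}.
\]
Since $x_+\le e^{tx}/t$, we get $\EE(\Sigma-C_1-6\Lambda)_+\le2\Lambda e^{-3\lambda}$.

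Altogether, $\EE(\Gamma_\iota(F)-C_1-7\Lambda)_+\le C\Lambda i^{-3}$. At most $2i$ indices have largest number $i$. Summing over them gives $\EE\,\Gamma(F)\le C\Lambda$.\qed

\subsection{Proofs of Theorem~\ref{th:flats} and Corollary~\ref{cor}}

By H\"older's inequality and its case of equality, for $\mu_j\ge0$,
\begin{equation}\label{eq:holder}
 \sup\Big\{\sum_j\ell_j^{r\alpha}\mu_j:\ \ell_j\ge0,\ \sum_j\ell_j\le\lambda\Big\}=\lambda^{r\alpha}\|(\mu_j)\|_q .
\end{equation}

\paragraph{Lower bound.} Take disjoint sets $A_j\subset E_j^{1/n}\cap\BB$ with parallel flats $E_j$. Choose a frame whose last $k_*$ rows span the direction of these flats. By the definition of $k_*$, two of its first $d-k_*$ rows have different values of $s_k$. Rotating them, Lemma~\ref{lem:geo}(iii) gives a separated set $S$ with $\lambda=\ln|S|\ge c\ln n$.

For every $\Theta\in S$, each $A_j$ lies in a translate of $B_\Theta(1)$. Choose the $\ell_j$ optimally in \eqref{eq:holder}, with $\mu_j=\mu(A_j)$. The terms with $\ell_j<1$ contribute at most $1$. Thus $1+M_\Theta(\lambda)^r\ge\lambda^{r\alpha}\|(\mu(A_j))\|_q$, and $\Pi_n(\mu)\ge c\Psi(1/n)$.

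\paragraph{Upper bound, anisotropic link.} Let $\lambda\le C\ln n$. The boxes in the definition of $M_\Theta(\lambda)$ lie within $n^{-\varsigma}$ of parallel flats. Assign each of their points to a box of largest level that contains it. Then \eqref{eq:holder} gives $M_\Theta(\lambda)^r\le\lambda^{r\alpha}N(n^{-\varsigma})\le C\Psi(n^{-\varsigma})^r$.

\paragraph{Upper bound, isotropic link.} Now the boxes are neighbourhoods of affine subspaces of dimension $k_*+1$. We show that few frames can profit from the extra dimension. The count is in the spirit of the two-ends argument of \citet{Wolff95}.

Let $S$ be separated and $\lambda=\ln|S|$. We may assume that $\lambda$ exceeds a large constant. Put $\rho=e^{-\eta\lambda}$, with $\eta$ so small that $\rho\ge1/n$. Let $\bar\mu$ be the law of $x-y$ under $\mu\otimes\mu$. Call $\Theta$ \emph{rich} if
\[
 \bar\mu\big\{z\in2B_\Theta(\lambda):\ \operatorname{dist}(z,V)>\rho\big\}\ge\rho
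\]
for every linear subspace $V$ of dimension at most $k_*$.

Let $\mathcal Z_\Theta$ be the set of tuples $(z_1,\ldots,z_{d-m})$ in $2B_\Theta(\lambda)$ such that each $z_i$ has norm at most $2$ and lies at distance more than $\rho$ from the span of its predecessors. If $\Theta$ is rich, $\mathcal Z_\Theta$ has $\bar\mu^{\otimes(d-m)}$-measure at least $\rho^d$.

By Gram--Schmidt orthogonalization, each unit vector in the span of such a tuple is a combination of the $z_i$ with coefficients at most $C\rho^{-d}$. The span is therefore within an angle $Ca_\lambda^{s_1}\rho^{-d}$ of the span of $\theta_{m+1},\ldots,\theta_d$, which has the same dimension. Consequently, if $\mathcal Z_\Theta$ and $\mathcal Z_{\Theta'}$ intersect, then $\Delta(\Theta,\Theta')\le C\lambda\rho^{-d}$. By Lemma~\ref{lem:geo}(ii), a tuple lies in at most $C(\lambda\rho^{-d})^{2d^2}$ of the sets $\mathcal Z_\Theta$, $\Theta\in S$. So $S$ contains at most
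\[
 C\rho^{-d}(\lambda\rho^{-d})^{2d^2}<e^\lambda
\]
rich frames, provided $\eta$ is small.

Take $\Theta\in S$ that is not rich, and a subspace $V$ that shows it. We may enlarge $V$ to dimension $k_*$. Let $Q$ be a translate of $B_\Theta(\ell)$ with $\ell\le\lambda$. Since $Q-Q\subset2B_\Theta(\lambda)$,
\[
 \int_Q\mu\big(Q\setminus(y+V)^\rho\big)\,\mu(\dd y)<\rho .
\]
Hence $\mu(Q\setminus(y+V)^\rho)\le\sqrt\rho$ for some $y$; this is trivial if $\mu(Q)\le\sqrt\rho$. Remove these exceptional parts from the at most $\lambda$ boxes and argue as in the anisotropic case. We obtain
\[
 M_\Theta(\lambda)^r\le\lambda^{r\alpha}N(\rho)+\lambda^{1+r\alpha}\sqrt\rho\le C\Psi(\rho)^r+C .
\]
This proves Theorem~\ref{th:flats}.\qed

\paragraph{Proof of the corollary.} If $\mu$ charges no flat, then $N_\infty(\rho)\to0$ as $\rho\to0$, because the flats meeting a given closed ball form a compact set. Parts (a) and (b) now follow from the two theorems, \eqref{eq:Ninf} and the monotonicity of $N$.

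For (c), take a Cantor set whose $j$th generation, for large $j$, consists of $2^j$ intervals of length $\exp(-2^{j/s})$. Let $\mu$ be the product of its natural measure and the uniform distribution on a cube of dimension $k_*$, placed in $\BB\cap\RR^{k_*+1}$. Every flat is orthogonal to some unit vector of $\RR^{k_*+1}$. So Fubini's theorem gives $N_\infty(\rho)\le C(\ln(1/\rho))^{-s}$ for small $\rho$. The intervals of the first generation of length at most $\rho$ give $N(\rho)\ge c(\ln(1/\rho))^{-s\min(1,r\alpha)}$. By \eqref{eq:Ninf},
\[
 \Psi(\rho)\asymp\big(\ln(1/\rho)\big)^{\alpha-s\min(\alpha,1/r)}\qquad(\rho\to0).
\]
Choose $s$ so that the exponent equals $\vartheta$.\qed

\subsection{Proof of Theorem~\ref{th:unknown}: upper bounds}

At each $x\in\BB$, apply the estimator of Theorem~\ref{th:main} for the point mass at $x$. The result is jointly measurable in $x$ and the data. Suppose that the true frame is known to satisfy $\Delta(\Theta_0,\Theta)\le R$ for a given $\Theta_0$ and $R\ge1$. By Lemma~\ref{lem:geo}(ii), the risk at every point is then at most
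\begin{equation}\label{eq:pointwise}
 C\big((1+\ln R)/n\big)^\alpha .
\end{equation}
Taking $R=n$ proves the upper bound in (i).

For (ii) and (iii) we use two independent samples of size $n$, which does not affect the stated orders. Write $a=a_1$ and $v=v_1=n^{-2b_*}$. Fix $0<\eta<(b_*-b)/3$. Let $\kappa$ be an even integer nearest to $\eta\ln n/\ln\ln n$, and put
\[
 \tau=\delta^{1/\kappa},\qquad\ell_0=\tau^{1/\alpha}.
\]
Then $a_{\ell_0}=\tau a$, $1+\ln(1/\tau)\asymp\lambda_n(\delta)$ and $\tau\ge(\ln n)^{-C}$.

Let $\cN$ now be an $n^{-2}$-net of the orthogonal group with at most $n^C$ elements. It contains a frame $\Theta_*$ that has $\Delta_{\ell_0}\le2$ with the true frame. Let $P_\Theta$ and $P^\circ_\Theta$ denote convolution with $K_{\Theta,1}$ and $K_{\Theta,\ell_0}$. For $\Theta,\Theta'\in\cN$ define
\[
 H_{\Theta,\Theta'}=a^{-1}P_\Theta(I-P_{\Theta'}^\circ)U,\qquad\cI_{\Theta,\Theta'}=\int_{|x|\le5/4}H_{\Theta,\Theta'}^\kappa\,\dd x .
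\]
All suprema and integrals in the next step are over $\{|x|\le5/4\}$.

\paragraph{Step 1: estimating $\cI$.} Unbiased estimation of powers of growing degree goes back to \citet{LNS99}. Split the first sample into about $\ln^2n$ equal blocks. Block $i$ gives an unbiased estimator $\hat H_i$ of $H=H_{\Theta,\Theta'}$ through \eqref{eq:lin}. The kernel of $aH$ has $L_1$ norm at most $C$, uniform norm at most $C/v$, and Lipschitz constant at most $n^C$. By \eqref{eq:balance}, the covariance function $\varrho$ of $\hat H_i$ satisfies
\[
 \sup|\varrho|\le C\ln^2n,\qquad\iint|\varrho|\le Cv\ln^2n .
\]
Bernstein's inequality on a polynomial grid gives $\sup|\hat H_1-H|\le\ln^2n$, outside an event of probability $n^Ce^{-c\ln^2n}$.

The statistic $\int\hat H_1\cdots\hat H_\kappa$ is unbiased for $\cI$. If $\sup|H|\le3\ln^2n$, its variance is
\begin{align*}
 \iint\Big[\big(H(x)H(y)+\varrho(x,y)\big)^\kappa-\big(H(x)H(y)\big)^\kappa\Big]
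 &\le\kappa\,(C\ln^4n)^{\kappa-1}\iint|\varrho|\\
 &\le(\ln n)^{5\kappa}v\le n^{6\eta}v\le\delta^2/4 .
\end{align*}
The blocks provide at least $c\ln n\ln\ln n$ independent copies of this statistic. Let $\hat\cI$ be their median. By the inequalities of Chebyshev and Hoeffding, $|\hat\cI-\cI|\le\delta$ outside an event of probability $e^{-c\ln n\ln\ln n}$.

We work on the event where the first bound holds for all pairs, and the second for all pairs with $\sup|H|\le3\ln^2n$. Its complement has probability smaller than any power of $n$. It is negligible, since our estimator will be bounded by $L$.

\paragraph{Step 2: accepted frames.} Accept $\Theta'\in\cN$ if, for all $\Theta\in\cN$, the statistics of the pair $(\Theta,\Theta')$ satisfy
\[
 \sup|\hat H_1|\le2\ln^2n\qquad\text{and}\qquad\hat\cI\le C_2^\kappa\delta .
\]
By \eqref{eq:bias}, $|H_{\Theta,\Theta_*}|\le C\tau$ for every $\Theta$. Since $\tau^\kappa=\delta$, the frame $\Theta_*$ is accepted if the constant $C_2$ is large.

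Conversely, if $\Theta'$ is accepted, then $\cI_{\Theta_*,\Theta'}\le(C_2^\kappa+1)\delta$. Moreover,
\[
 U-P^\circ_{\Theta'}U=aH_{\Theta_*,\Theta'}+(I-P^\circ_{\Theta'})(I-P_{\Theta_*})U ,
\]
and the last term is at most $Ca$. For $\mu\le\nu/\delta$ and $|y|\le1/4$ we have $\int H_{\Theta_*,\Theta'}^\kappa(x-y)\,\mu(\dd x)\le C\cI_{\Theta_*,\Theta'}/\delta$. As $\kappa\ge r$, it follows that
\begin{equation}\label{eq:accepted}
 \big\|(U-P^\circ_{\Theta'}U)(\cdot-y)\big\|_{L_r(\mu)}\le Ca\qquad\text{for all such }\mu\text{ and }y.
\end{equation}

\paragraph{Step 3: the final estimator.} Suppose that the first sample provides a kernel $K$ with
\begin{equation}\label{eq:goodK}
 \|K\|_1\le C,\qquad\|K\|_\infty\le C/v,\qquad\|U-K*U\|_{L_r(\mu)}\le Ca .
\end{equation}
Compute $\hat U_K$ on the second sample. By Bernstein's inequality and \eqref{eq:balance}, its stochastic error has $r$th moment at most $Ca^r$ at each point. Projecting onto $\phi([-L,L])$ and applying $\phi^{-1}$ gives an estimator of $F$ with risk at most $Ca$.

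\emph{Isotropic link.} Let $\Theta'$ be the first accepted frame, $h=a^{s_1}$, and $K^\flat=h^{-d}\cK(\cdot/h)$. Take $K=K_{\Theta',\ell_0}*K^\flat$. The support of $K^\flat$ lies in $B_\Theta(1)$ for every $\Theta$, so its bias is at most $Ca$. Together with \eqref{eq:accepted}, this gives the last bound in \eqref{eq:goodK}. Integrating $K^\flat$ over the last $d-m$ coordinates of $\Theta'$, and $K_{\Theta',\ell_0}$ over the first $m$, gives $\|K\|_\infty\le Ch^{-m}=C/v$. This proves the upper bound in (ii).

\emph{Anisotropic link.} Suppose that two accepted frames satisfy $\Delta(\Theta',\Theta'')>\tau^{-1/\gamma}$. Take $K=K_{\Theta',\ell_0}*K_{\Theta'',\ell_0}$. By Lemma~\ref{lem:geo}(i), $\|K\|_\infty\le C/(v_{\ell_0}\Delta)\le C/v$. The bias equals
\[
 (U-P^\circ_{\Theta'}U)+P^\circ_{\Theta'}(U-P^\circ_{\Theta''}U).
\]
So \eqref{eq:goodK} follows from \eqref{eq:accepted} and Minkowski's inequality.

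If there is no such pair, the true frame has $\Delta\le2d\tau^{-1/\gamma}$ with the first accepted frame. We then apply \eqref{eq:pointwise} to the second sample and obtain the risk $C(\lambda_n(\delta)/n)^\alpha$. This proves the upper bound in (iii).\qed

\subsection{Proof of Theorem~\ref{th:unknown}: lower bounds}

Theorem~\ref{th:main} with $\mu=\nu$ gives $\cR_n^*(\delta)\ge cn^{-\alpha}$. It remains to treat (i), and (iii) with Gaussian noise and $\lambda_n(\delta)$ above a large constant.

\paragraph{The priors.} In each case we choose a separated set $S$, a number $\tau$ with $|S|\tau\le1/4$, and two probability laws. The law $\pi_0$ lives on $[0,\tau]$. The law $\pi_1$ lives on $[0,\tau]\cup\{1\}$ and has an atom $w\ge\delta$ at $1$.

Put $\lambda=\ln|S|$ and $A=\eta a_\lambda$, with $\eta$ a small constant. For each $\Theta\in S$ take the lattice of level $\lambda$ whose cores have $\nu$-mass at least $2^{-m}$. Let
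\[
 F_\omega=A\sum_{\Theta\in S}\sum_j\omega_{\Theta,j}W_{\Theta,j},
\]
with independent coefficients. Under $\PP_0$, all of them have law $\pi_0$. Under $\PP_\Theta$, those of the frame $\Theta$ have law $\pi_1$ instead. Let $\PP_{\Theta,j}$ and $\PP'_{\Theta,j}$ be the laws of the sample obtained from $\PP_\Theta$ and $\PP_0$, respectively, by setting $\omega_{\Theta,j}=1$. We shall check two properties.
\begin{itemize}
\item[(A)] $F_\omega\in\FF$ almost surely under $\PP_0$ and under each $\PP_\Theta$.
\item[(B)] The total variation distance between $\PP_{\Theta,j}$ and $\PP'_{\Theta,j}$ tends to zero, uniformly in $\Theta$ and $j$.
\end{itemize}

\paragraph{Case (i).} Take $S$ from Lemma~\ref{lem:geo}(iii) with $\lambda\asymp\ln n$. Let $\tau=0$, and let $\pi_1$ be the Bernoulli law with $w=n^{-b}$. Only one lattice is active, so (A) holds.

Given the design, the observations in different bumps are independent. In bump $j'\ne j$, the $\chi^2$ divergence between the two laws is at most
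\[
 w^2\prod_i\big(1+Q_0A^2W_{\Theta,j'}^2(X_i)\big),
\]
which has expectation at most $w^2e^{C\eta^2\lambda}$. Summing over the bumps bounds the Kullback--Leibler divergence by $Cn^{2b_*-2b+C\eta^2}$. For small $\eta$ this tends to zero, and (B) follows.

\paragraph{Case (iii).} We match moments, as in \citet{LNS99} and \citet{CaiLow11}. Put $\kappa=\lceil8\ln n/\ln\ln n\rceil$ and $\tau=2e\,\delta^{1/\kappa}$. Then $\tau$ is below a small constant, and $\ln(1/\tau)\asymp\lambda_n(\delta)\le C\ln\ln n$.

Lagrange interpolation at the nodes $\tau_i=\tau i/\kappa$, $0\le i\le\kappa$, gives $P(1)=\sum_ic_iP(\tau_i)$ for all polynomials $P$ of degree at most $\kappa$. Here
\[
 \sum_i|c_i|\le\sum_i\frac{(\kappa/\tau)^\kappa}{i!\,(\kappa-i)!}\le(2e/\tau)^\kappa=1/\delta .
\]
Let $w=1/\sum_i(c_i)_+\ge\delta$. Let $\pi_0$ put mass $w(c_i)_+$ at $\tau_i$. Let $\pi_1$ put mass $w(-c_i)_+$ at $\tau_i$ and mass $w$ at $1$. These are probability laws with the same first $\kappa$ moments.

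Since the link is anisotropic, we may apply Lemma~\ref{lem:geo}(iii) to two of the first $m$ rows. We take $|S|$ to be the integer part of $\tau^{-1/(\bar\beta+2)}$. Then $\lambda\asymp\lambda_n(\delta)$ and $|S|\tau\le1/4$. In all frames of $S$, the first $m$ rows span the same subspace, and $\Delta_\lambda\le4|S|$ on $S$. Under $\PP_\Theta$ or $\PP_0$, the derivatives of $F_\omega$ of order at most $\bar\beta+1$, in the rescaled coordinates of $\Theta$, are therefore bounded by
\[
 CA\big(1+\tau|S|^{\bar\beta+2}\big)\le C\eta a_\lambda .
\]
This gives (A).

For (B), condition on the design and on the coefficients of the other frames. The sample then reduces to independent normal variables with unit variance and means $\omega_{\Theta,j'}t_{j'}$, where
\[
 t_{j'}^2=\frac{A^2}{\operatorname{Var}\eps_1}\sum_iW^2_{\Theta,j'}(X_i).
\]
Since $nv_\lambda\ge n^{2\alpha}$, binomial concentration and \eqref{eq:balance} give $\max_{j'}t_{j'}^2\le C\lambda$ with probability tending to one. Expand the two normal mixtures for bump $j'$ in Hermite polynomials. The terms of degree at most $\kappa$ cancel, so the $L_1$ distance between the mixtures is at most
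\[
 \Big(\sum_{i>\kappa}\frac{t_{j'}^{2i}}{i!}\Big)^{1/2}\le\Big(2\Big(\frac{Ce\lambda}{\kappa}\Big)^\kappa\Big)^{1/2}\le\big(2(\ln n)^{-\kappa/2}\big)^{1/2}\le2n^{-2}.
\]
There are at most $Cn$ bumps, and (B) follows.

\paragraph{Conclusion.} Let $\cR$ be the maximal risk of an estimator $\tilde F$ over $F\in\FF$ and $\mu\le\nu/\delta$. Put $\cA_x=\{\tilde F(x)\ge A/2\}$. Under $\PP_0$ we have $F_\omega\le A/4$. Taking $\mu=\nu$ gives
\begin{equation}\label{eq:null}
 \cR^r\ge(A/4)^r\int\PP_0(\cA_x)\,\nu(\dd x).
\end{equation}
For any $F\in\FF$ and any Borel set $B\subset\BB$,
\[
 \int_B\EE_F|\tilde F-F|^r\dd\nu\le(\nu(B)+\delta)\,\cR^r .
\]
To see this, enlarge $B$ to $\nu$-measure $\delta$ if necessary, and let $\mu=\nu(\cdot\,|\,B)$. Apply the inequality to $F_\omega$ and to the union $B$ of the cores with $\omega_{\Theta,j}=1$, and average under $\PP_\Theta$. On $B$ we have $F_\omega\ge A$, and $\nu(B)$ has expectation at most $w$. Since $\delta\le w$,
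\begin{equation}\label{eq:alt}
 2w\,\cR^r\ge w\,(A/2)^r\sum_j\int_{Q_{\Theta,j}}\PP_{\Theta,j}(\cA_x^c)\,\nu(\dd x).
\end{equation}

Let $S_x$ be the set of $\Theta\in S$ for which $x$ lies in a core $Q_{\Theta,j}$, and write $j=j(\Theta,x)$. Since $\int|S_x|\,\dd\nu\ge2^{-m}|S|$, we have $|S_x|\ge2^{-m-1}|S|$ on a set of $\nu$-measure at least $2^{-m-1}$. For such $x$, apply Lemma~\ref{lem:mix} to $S_x$, with
\[
 \Phi=F_\omega,\qquad G_\Theta=(1-\omega_{\Theta,j(\Theta,x)})\,A\,W_{\Theta,j(\Theta,x)} .
\]
Average over $\omega$ under $\PP_0$ and use (B). This gives
\[
 \PP_0(\cA_x)+\frac1{|S_x|}\sum_{\Theta\in S_x}\PP_{\Theta,j(\Theta,x)}(\cA_x^c)\ge c-o(1).
\]
Now average \eqref{eq:alt} over $\Theta\in S$ and combine it with \eqref{eq:null}. We obtain $\cR\ge cA\ge c(\lambda/n)^\alpha$, which is the required bound in both cases.\qed

%% =====================================================================
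\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{The critical volume.} Theorem~\ref{th:unknown} does not describe the transition at $\delta=n^{-b_*+o(1)}$. The two bounds suggest that it is governed by the finer detection theory of sparse mixtures.

\paragraph{Noise.} The lower bound in Theorem~\ref{th:unknown}(iii) is the only statement that needs Gaussian noise. It relies on cancelling about $\ln n/\ln\ln n$ moments. We do not know whether the iterated logarithm persists for noise densities of low smoothness.

\paragraph{Adaptation and computation.} The estimators use $\bbeta$, $L$, $p$ and $g$, and they minimize a non-convex criterion. Adaptive and computationally efficient versions remain open.

%% =====================================================================
\begin{thebibliography}{99}

\bibitem[Cai and Low(2005)]{CaiLow05}
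Cai, T.~T. and Low, M.~G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.} 33, 184--213.

\bibitem[Cai and Low(2011)]{CaiLow11}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

\bibitem[Donoho and Jin(2004)]{DJ04}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

\bibitem[Ga\"iffas and Lecu\'e(2007)]{GaiffasLecue07}
Ga\"iffas, S. and Lecu\'e, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. \emph{Electron. J. Stat.} 1, 538--573.

\bibitem[Goldenshluger and Lepski(2008)]{GL08}
Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. \emph{Bernoulli} 14, 1150--1190.

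\bibitem[Goldenshluger and Lepski(2009)]{GL09}
Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $\mathbb L_p$-norm oracle inequalities. \emph{Probab. Theory Related Fields} 143, 41--71.

\bibitem[Ingster(1997)]{Ingster97}
Ingster, Yu.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

\bibitem[Kerkyacharian et~al.(2001)]{KLP01}
Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. \emph{Probab. Theory Related Fields} 121, 137--170.

\bibitem[Lepski et~al.(1999)]{LNS99}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Lepski and Rebelles(2020)]{LR20}
Lepski, O. and Rebelles, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

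\bibitem[Lepski and Serdyukova(2014)]{LS14}
Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. \emph{Ann. Statist.} 42, 1--28.

\bibitem[Serdyukova(2026)]{S26}
Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

\bibitem[Stone(1980)]{Stone80}
Stone, C.~J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.

\bibitem[Wolff(1995)]{Wolff95}
Wolff, T. (1995). An improved bound for Kakeya type maximal functions. \emph{Rev. Mat. Iberoamericana} 11, 651--674.

\end{thebibliography}

\end{document}
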